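# On the One-Versus-Rest Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to use the support vector machine (SVM) with several classes is to train each class against the rest and predict the class with the largest score. Lin (2000) argued that this cannot approach the Bayes rule where no class has a majority, because every score then tends to $-1$. That argument shows only that the scores are tied in the limit. It does not say how the fitted machines break the tie, or what this costs.

We answer both questions for the Matérn kernel of smoothness $\nu$ in dimension $d$. Put $\kappa=2\nu/d$. Each score differs from $-1$ by a term of order $(\lambda n^{1+\kappa})^{-1}$. After rescaling, this term equals the conditional odds of the class plus an error of order $\sqrt\kappa$, which is approximately normal for small $\kappa$. We prove that the one-versus-rest rule is indeed inconsistent for every $\nu$ and $d$. However, its limiting excess error rate with $N$ classes is at most an absolute constant times $N\sqrt\kappa$, and the order $\sqrt\kappa$ is sharp. For the Laplace kernel, the worst-case loss therefore vanishes like $d^{-1/2}$ as the dimension grows.

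Key Words and Phrases: Support Vector Machine, One-Versus-Rest, Bayes Rule, Fisher Consistency, Sobolev Hilbert Space, Poisson Process.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, and $(X,Y)$ be independent pairs with a common distribution on $\mathbb R^d\times\{1,\dots,N\}$. The first $n$ pairs form the training sample. A rule $\eta$ is judged by its error rate $R(\eta)=\Pr\{\eta(X)\ne Y\}$, computed with the training sample held fixed.

### 1.1 The Bayes Rule

Write
$$p_k(x)=\Pr\{Y=k\mid X=x\},\qquad q_k=1-p_k,\qquad r_k=p_k/q_k .$$
The smallest error rate $R^*$ is attained by choosing the class with the largest $p_k(x)$, or equivalently the largest odds $r_k(x)$. We call $k$ a majority class at $x$ if $p_k(x)>1/2$. For $N\ge3$ the set
$$\mathcal M=\{x:\ \max_k p_k(x)<1/2\}$$
may carry all of the probability.

### 1.2 The SVM and the one-versus-rest rule

Fix $\nu>0$ and put
$$s=\nu+d/2,\qquad \kappa=2\nu/d .$$
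The Matérn kernel $K$ has Fourier transform $(1+|\omega|^2)^{-s}$, and its reproducing kernel Hilbert space is the Sobolev space $H^s(\mathbb R^d)$. Any other fixed bandwidth is obtained by rescaling $x$. For $\nu=1/2$, $K$ is a multiple of the Laplace kernel $e^{-|x|}$, and $\kappa=1/d$. If also $d=1$, the space is the first order Sobolev space used by Lin (2000).

Given labels $y_i=\pm1$, the SVM $\hat f$ minimizes
$$\frac1n\sum_{i=1}^n[1-y_if(X_i)]_++\lambda\|g\|_{H^s}^2\quad\text{over } f=b+g,\quad b\in\mathbb R,\quad g\in H^s. \tag{1}$$
If $b$ is not unique, any measurable choice will do, except that we take $\hat f\equiv y_1$ when all labels agree. Let $\hat f_k$ be the solution when class $k$ is coded $+1$ and all other classes $-1$. The one-versus-rest rule is
$$\hat\eta(x)=\arg\max_k\hat f_k(x),$$
with exact ties resolved arbitrarily.

Lin (2000) showed for the first order spline that the SVM converges pointwise to $\mathrm{sign}(p_k-1/2)$. He concluded that $\hat\eta$ does not approach the Bayes rule on $\mathcal M$. This objection motivated the multicategory SVM of Lee, Lin and Wahba (2004). The general theory of Fisher consistency for several classes was then developed by Zhang (2004) and Tewari and Bartlett (2007). Rifkin and Klautau (2004), on the other hand, found in careful experiments that a well tuned one-versus-rest rule is as accurate as its competitors.

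Fisher consistency does not settle the disagreement. On $\mathcal M$ the population scores all equal $-1$, so $\hat\eta$ is decided by terms that vanish in the limit. Such terms are delicate. A proof that the Crammer–Singer machine is consistent despite a similar tie was later withdrawn (Glasmachers, 2010).

The closest positive result we know is due to Doğan, Glasmachers and Igel (2016). They show that one-versus-rest is universally consistent in a special regime of the tuning parameters, in which the penalty is so heavy that the machine acts as a kernel density rule. We study the opposite regime, to which Lin's objection applies: the kernel is fixed, and each $\hat f_k$ does converge to $\mathrm{sign}(p_k-1/2)$. In this regime we know of neither a proof of inconsistency nor a nontrivial upper bound for the error on $\mathcal M$.

## 2 Statements of Our Results

We first find the size of the terms that break the tie. Theorem 1 concerns one binary machine. Here $p(x)$ is the conditional probability of the label $+1$, and $\rho$ is the density of $X$.

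**Theorem 1** *Let $D_1,D_2,D_3,\delta>0$. Suppose that, throughout the ball of radius $\delta$ about $x_0$, we have $D_1\le\rho\le D_2$ and $D_3\le p\le1/2-D_3$. Then there is $\lambda_0>0$ such that for all $\lambda\le\lambda_0$ and all $n,m\ge1$,*
$$E\big|\hat f(x_0)-\mathrm{sign}[p(x_0)-1/2]\big|^m\le C_m(\lambda n^{1+\kappa})^{-m}.$$
*Apart from $m$, the constants depend only on $d,\nu,D_1,D_2,D_3,\delta$. The conclusion also holds if the condition on $p$ is imposed on $1-p$ instead.*

For $d=s=1$ the rate is $n^{-2}\lambda^{-1}$. Lin (2000) obtained $n^{-1/3}\lambda^{-2/3}$. (His penalty omits $\int g^2$, and he allows $p$ to reach $0$ and $1$.) Our order cannot be improved, since the limit fields in Lemma 4.1 are not zero. Most other theory for the SVM proceeds through the excess hinge risk, which cannot see how the tie is broken. See Steinwart and Christmann (2008) and Cabannes and Vigogna (2023).

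The remaining results use two assumptions.

**Assumption 1** *$X$ has a density $\rho$. With probability one, $\rho,p_1,\dots,p_N$ are continuous at $X$ and no $p_k(X)$ equals $1/2$.*

**Assumption 2** *$\lambda=\lambda_n\to0$ and $\lambda n^{1+\kappa}\to\infty$.*

Assumption 1 allows jumps, unbounded support and vanishing class probabilities. Assumption 2 covers every $\lambda\to0$ for which the bound of Theorem 1 tends to zero. This includes $\lambda$ proportional to $1/n$, that is, a fixed cost parameter.

Let $\gamma_d$ be the volume of the unit ball divided by $(2\pi)^d$, and define
$$\hat r_k(x)=\frac{\hat f_k(x)+1}{a_n(x)},\qquad a_n(x)=\frac{\gamma_d^{1+\kappa}}{2\kappa\,\lambda n^{1+\kappa}\rho(x)^\kappa}.$$
The scale $a_n(x)$ is the same for all classes, so $\hat\eta=\arg\max_k\hat r_k$. Write $[t]_0^1$ for the point of $[0,1]$ nearest to $t$. Let $\Sigma(x)$ be the matrix with entries
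$$\Sigma_{kl}=\frac{p_k1_{\{k=l\}}-p_kp_l}{q_kq_l}\int_0^\infty\frac{dt}{(t+q_k)(t+q_l)} . \tag{2}$$
In particular $\Sigma_{kk}=p_k/q_k^2$.

**Theorem 2** *Let Assumptions 1 and 2 hold.*

*(a) There is an absolute constant $C$ such that for every Borel set $B\subset\{p_k<1/2\}$,*
$$\limsup_{n\to\infty}\int_BE\big|[\hat r_k(x)]_0^1-r_k(x)\big|\,\rho(x)\,dx\le C\sqrt\kappa\,\Pr\{X\in B\}.$$

*(b) Given $\epsilon,D>0$, there is $\kappa_0=\kappa_0(\epsilon,D,N)>0$ with the following property. Let $\kappa\le\kappa_0$, and suppose $D\le p_k\le1/2-D$ on $B$ for all $k$. Then for every 1-Lipschitz $F:\mathbb R^N\to[-1,1]$,*
$$\limsup_{n\to\infty}\Big|\int_B\Big\{EF\Big(\frac{\hat r(x)-r(x)}{\sqrt\kappa}\Big)-EF(\mathcal Z_x)\Big\}\rho(x)\,dx\Big|\le\epsilon\Pr\{X\in B\},$$
*where $\mathcal Z_x$ is normal with mean zero and covariance $\Sigma(x)$.*

Our main result concerns the error rate.

**Theorem 3** *Let Assumptions 1 and 2 hold.*

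*(a) There is an absolute constant $C$ such that, for all $d$ and $\nu$,*
$$\limsup_{n\to\infty}\,[ER(\hat\eta)-R^*]\le CN\sqrt\kappa\,\Pr\{X\in\mathcal M\}.$$

*(b) Suppose that, with positive probability, $X\in\mathcal M$ and the most probable class at $X$ is unique. Then, for all $d$ and $\nu$,*
$$\liminf_{n\to\infty}\,[ER(\hat\eta)-R^*]>0 .$$

*(c) For each $N\ge3$ there are $c_N,\kappa_N>0$ such that, whenever $\kappa\le\kappa_N$, some distribution with $X$ uniform on $[0,1]^d$ and constant class probabilities has*
$$\liminf_{n\to\infty}\,[ER(\hat\eta)-R^*]\ge c_N\sqrt\kappa .$$

## 3 Discussion

Theorem 3(b) proves Lin's assertion for every Matérn kernel. Parts (a) and (c) show that the size of the defect is governed by smoothness divided by dimension. The defect is small for the Laplace kernel in high dimension, and for a sufficiently rough fixed kernel in any dimension. This holds uniformly over distributions, in the manner of the bound of Cover and Hart (1967) for the nearest neighbor rule. Lin's objection and the findings of Rifkin and Klautau are thus compatible.

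The mechanism can be described informally as follows. Where class $k$ is in the minority, its points have dual weight one. To balance them, the other points must have average weight $r_k$. For small $\kappa$, the high frequencies of the kernel act almost as a diagonal matrix on the sample, and this spreads the weight nearly evenly. Each of these other points then sits at the bottom of a narrow dip, at level $-1$, and the depth of the dip is proportional to $r_k$. A new point misses the dips, so its score exceeds $-1$ by that depth. The remaining variance $\kappa p_k/q_k^2$ is that of the odds estimated from $1/(\kappa q_k)$ nearest neighbors.

This does not conflict with the fact that the minimizer of the hinge risk does not determine $p_k$ (Lin, 2000; Bartlett and Tewari, 2007). The odds appear only in the next term of the expansion.

Two ideas in the proof come from elsewhere. That part of a kernel can act as a ridge is familiar from El Karoui (2010), Liang and Rakhlin (2020) and Haas et al. (2023). For kernel interpolation, Mallinar et al. (2022) used a Gaussian model for the eigenfunctions to predict a variance proportional to our $\kappa$; see Barzilai and Shamir (2024) for rigorous bounds. The estimators in those works are linear in the responses, whereas the constraints of the SVM are the main difficulty here. Second, the passage from large to small scales in the proof of Theorem 1 is patterned on regularity arguments in homogenization (Avellaneda and Lin, 1987).

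Our results have limits. We let $n\to\infty$ with $d$ and $\nu$ fixed, and we do not say how large $n$ must be. The Gaussian kernel is not covered, and we do not claim that the factor $N$ is sharp.

## 4 The Proof of Our Results

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$ or $\lambda$. Except where they are declared absolute, they may depend on $d$, $\nu$ and the distribution near the point considered. Let $B_t$ be the ball of radius $t$ about $0$. Fix a smooth $\chi$ with $1_{B_1}\le\chi\le1_{B_2}$.

We use three standard tools.

(T1) Let $\{x_i\}$ be a Poisson process of intensity $q$ on a cube $Q$. Let $\{x_i'\}$ be one of intensity $2q$, carrying independent random signs $\varepsilon_i$. For a 1-Lipschitz $\Psi$, a separable class of continuous functions $z$, and a nonrandom penalty,
$$E\sup_z\Big[\sum_i\Psi(z(x_i))-q\int_Q\Psi(z)-\mathrm{pen}(z)\Big]\le E\sup_z\Big[\sum_i\varepsilon_iz(x_i')-\mathrm{pen}(z)\Big].$$
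To see this, replace the integral by a sum over an independent copy, using Jensen's inequality. Then merge the two processes and remove $\Psi$ by the contraction principle with an offset (Meir and Zhang, 2003).

(T2) For $m$ i.i.d. points and a class of sets of VC dimension at most $D$, the expected supremum of the absolute centered counts is at most $C\sqrt{Dm}$, with $C$ absolute. The positivity sets of a $D$-dimensional space of functions form such a class (van der Vaart and Wellner, 1996).

(T3) Let $F$ be an integrable functional of a Poisson process, and let $D_yF$ be its change when a point $y$ is added. Then $EF^2\le(EF)^2+E\int(D_yF)^2dy$, where $dy$ is the intensity measure (Last and Penrose, 2018, Chapter 18).

Let $A_h=(h^2-\Delta)^s$ for $0\le h\le1$. Away from the origin, the kernel of $A_h$ is bounded by $C|x|^{-d-2s}$. For $h=0$ this follows from homogeneity, for $h=1$ see Stein (1993, Chapter VI), and the other cases follow by scaling. Hence, uniformly in $h$,
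$$|A_h\psi(x)|\le C_\psi(1+|x|)^{-d-2s},\qquad\psi\in C_c^\infty. \tag{3}$$
Also, for every $\epsilon>0$ and uniformly in $h$,
$$\langle A_hz,\chi^2z\rangle\ge c\|\chi z\|_{H^s}^2-\epsilon\|z\|_{H^s}^2-C_\epsilon\|z\|_{L^1}^2, \tag{4}$$
with $c$ independent of $\epsilon$.

To verify (4), write its left side as $\langle A_h(\chi z),\chi z\rangle+\langle[\chi,A_h]z,\chi z\rangle$. The first term is at least $c\|\chi z\|^2_{H^s}-\|z\|_{L^2}^2$. Since $2s>1$, the gradient of the symbol of $A_h$ is $O((1+|\omega|)^{2s-1})$. Young's inequality on the Fourier side therefore bounds the second term by $C\|z\|_{H^{s-1}}\|\chi z\|_{H^s}$. Finally, separating high and low frequencies gives $\|z\|_{H^{s'}}^2\le\epsilon\|z\|^2_{H^s}+C_\epsilon\|z\|^2_{L^1}$ for any $s'<s$.

For a binary machine put $v=2n\lambda(\hat f+1)$. The optimality conditions for (1) give a constant $b_0$ such that
$$v=b_0+K*\mu,\qquad A_1v=\mu+b_0,\qquad\mu=\sum_ic_i\delta_{X_i},\quad c_i=y_i\alpha_i. \tag{5}$$
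Here $0\le\alpha_i\le1$, with $\alpha_i=1$ if $y_i\hat f(X_i)<1$ and $\alpha_i=0$ if $y_i\hat f(X_i)>1$. Consequently
$$c_iv(X_i)\le\ell(y_i,v(X_i)),\qquad\text{where }\ \ell(1,t)=t,\quad\ell(-1,t)=-t_+ . \tag{6}$$
Comparison with $f=0$ gives $\lambda\|g\|^2_{H^s}\le1$, and optimality in $b$ gives $|b|\le1+\|g\|_\infty$. Thus for $\lambda\le1$,
$$|b_0|+\|v-b_0\|_{H^s}+\|v\|_\infty\le Cn\sqrt\lambda . \tag{7}$$

**Proof of Theorem 1:** Take $x_0=0$. By symmetry in the labels, assume $p<1/2$. Let $h_0=\min(1,\delta/2)$ and $h_j=8^{-j}h_0$, and define
$$v_j(x)=\frac{v(h_jx)}{nh_j^{2s}},\qquad\mu_j=\frac1{nh_j^d}\sum_ic_i\delta_{X_i/h_j},\qquad\Phi_j=\|\chi v_j\|_{H^s}^2+\int\chi^2|v_j| .$$
Then $A_{h_j}v_j=\mu_j+b_0/n$, and $\Phi_0\le C\sqrt\lambda$ by (7). Summing over annuli and using (7) outside $B_{h_0}$, we get
$$\int_{|x|>1}|v_j(x)|\,|x|^{-d-2s}dx\le C\Big(\sqrt\lambda+\sum_{i<j}\Phi_i\Big). \tag{8}$$

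Put
$$\Gamma_j=\sup_{\|g\|_{H^s}\le1}\frac1{nh_j^d}\Big|\sum_i\big\{\ell(y_i,(\chi g)(X_i/h_j))-E\ell(y_i,(\chi g)(X_i/h_j))\big\}\Big| .$$
Point evaluations are bounded on $H^s$, and the number of sample points in $B_{2h_j}$ is binomial with mean at most $Cnh_j^d$. Symmetrization, contraction and the Kahane–Khintchine inequality (Ledoux and Talagrand, 1991) therefore give
$$E\Gamma_j^m\le C_m(nh_j^d)^{-m/2}\qquad\text{if }nh_j^d\ge1. \tag{9}$$
The function $\ell$ is positively homogeneous in $t$, and its conditional mean is $pt-(1-p)t_+\le-D_3|t|$. So (6) yields
$$\langle\mu_j,\chi^2v_j\rangle\le-D_1D_3\int\chi^2|v_j|+\Gamma_j\|\chi v_j\|_{H^s}. \tag{10}$$

For $j\ge1$, test the equation for $v_j$ against $\chi^2v_j$, and split off $z=\chi(\cdot/4)v_j$. We have $\chi z=\chi v_j$ and $\|z\|^2_{H^s}+\|z\|_{L^1}\le C\Phi_{j-1}$. The remainder $v_j-z$ vanishes on $B_4$, so $A_{h_j}(v_j-z)$ is bounded on $B_2$ by a multiple of (8). By (4), (7) and (10),
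$$c\Phi_j\le C\epsilon\,\Phi_{j-1}+C_\epsilon\Phi_{j-1}^2+C\Big(\sqrt\lambda+\sum_{i<j}\Phi_i\Big)\Phi_j+\Gamma_j\Phi_j^{1/2}.$$
Fix $\epsilon$ small. There are then $e_*\in(0,1)$ and $C_1$ such that
$$\sqrt\lambda+\sum_{i<j}\Phi_i\le e_*\quad\Longrightarrow\quad\Phi_j\le\tfrac12\Phi_{j-1}+C_1\Gamma_j^2 . \tag{11}$$
Choose $\lambda_0$ so that $\sqrt\lambda+2\Phi_0\le e_*/2$. By induction,
$$\sum_{i=1}^j\Gamma_i^2\le\frac{e_*}{4C_1}\quad\Longrightarrow\quad\sum_{i=0}^j\Phi_i\le2\Phi_0+2C_1\sum_{i=1}^j\Gamma_i^2\le e_*-\sqrt\lambda . \tag{12}$$

If $nh_0^d<1$, the theorem follows from (7). Otherwise let $J$ be the last $j$ for which $nh_j^d\ge1$ and the hypothesis of (12) holds. By (9),
$$\Pr\{J<j\}\le C_m(nh_j^d)^{-m}\qquad\text{for every }m,\text{ if }nh_j^d\ge1. \tag{13}$$
Hence all moments of $nh_J^d$ are bounded. Since $\Phi_J\le1$ and $2s=d(1+\kappa)$, we have
$$|v(0)|\le Cnh_J^{2s}=Cn^{-\kappa}(nh_J^d)^{1+\kappa}.$$
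Dividing by $2n\lambda$ completes the proof. $\triangle$

From now on Assumptions 1 and 2 are in force. Call $x_0$ *good* if $\rho(x_0)>0$, the functions $\rho$ and $p_k$ are continuous at $x_0$, and no $p_k(x_0)$ equals $1/2$. The point $X$ is good with probability one.

Put $\delta_n=\max(n^{-1/(2d)},\lambda^{1/(8s)})$. For uniformly bounded functions $e_n$, let $\bar e_n(x)$ be the average of $e_n$ over $x+B_{\delta_n}$. Translation is continuous in $L^1$, so for every Borel set $B$,
$$\int_B(e_n-\bar e_n)\rho\,dx\to0 . \tag{14}$$
We may therefore study the machines near a point $Z_n$ drawn uniformly from $x_0+B_{\delta_n}$, independently of the sample, where $x_0$ is good. Put
$$h=[n\rho(x_0)]^{-1/d},\qquad x_i=\frac{X_i-Z_n}h,\qquad V_k^n(x)=\frac{\hat f_k(Z_n+hx)+1}{a_n(x_0)} .$$

We measure frequency by $u=\gamma_d|\omega|^d$, so that $(2\pi)^{-d}\int F(u)\,d\omega=\int_0^\infty F(u)\,du$. Fix a smooth $\phi$ on $[0,\infty)$ with $1_{[0,1]}\le\phi\le1_{[0,2]}$. Let $P_t$ be convolution with the Schwartz function whose Fourier transform is $\phi_t=\phi(u/t)^2$. Let $A=\kappa^{-1}\gamma_d^{1+\kappa}A_0$. Its symbol is $u^{1+\kappa}/\kappa$.

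**Lemma 4.1** *Consider the classes $k$ with $0<p_k(x_0)<1/2$. The labelled points $x_i$, their coefficients $c_i^k$, and the functions $V_k^n$ are jointly tight for local convergence. Every limit in law is stationary and has the following properties.*

*(i) The points form a Poisson process of unit intensity, with independent labels of probabilities $p_l(x_0)$.*

*(ii) $V_k$ is continuous, $EV_k(0)^2<\infty$, and $\int V_k\,A\psi=\sum_ic_i^k\psi(x_i)$ almost surely for each Schwartz function $\psi$.*

*(iii) At points of class $k$, $c_i^k=1$. At the other points, $c_i^k\in[-1,0]$ and $c_i^kV_k(x_i)=-[V_k(x_i)]_+$.*

Proof: Property (i) is the Poisson approximation to the binomial. The bounds (12) and (13) are uniform over centers near $x_0$. They show that $V_k^n$ is bounded in probability in $H^s$ on each ball, and this space embeds compactly in the continuous functions. Since also $|c_i^k|\le1$, tightness follows. Shifting $Z_n$ by $hx$ changes its law by $o(1)$ in total variation, so the limits are stationary.

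Theorem 1 gives $EV_k^n(x)^2\le C$ for $|x|\le c/h$. By (5), (7) and the choice of $a_n$, for $\psi\in C_c^\infty$,
$$\kappa^{-1}\gamma_d^{1+\kappa}\int V_k^n\,A_h\psi=\sum_ic_i^k\psi(x_i)+O(\sqrt\lambda).$$
By (3), the part of the integral over $M<|x|\le c/h$ has expected modulus $O(M^{-2s})$. The part over $|x|>c/h$ is $O(\sqrt\lambda)$, because $|V_k^n|\le C\sqrt\lambda\,h^{-2s}$. Also $A_h\psi\to A_0\psi$ uniformly. We may thus pass to the limit, and then extend to Schwartz functions by density. This proves (ii).

At a point of class $k$, $c_i^k<1$ requires $V_k^n(x_i)\ge2/a_n(x_0)$, and this threshold tends to infinity. The other conditions in (iii) hold for each $n$ and are closed. $\triangle$

**Lemma 4.2** *If $p_k(x_0)=0$, then $[V_k^n(0)]_+\to0$ in probability.*

Proof: Test (5) against $\chi((\cdot-x_0)/(2\delta_n))$. By (3) and (7), the resulting weighted sum of the $c_i$ is $O(n\sqrt\lambda\,\delta_n^{d-2s})=o(n\delta_n^d)$. The expected number of positive labels in $x_0+B_{4\delta_n}$ is also $o(n\delta_n^d)$. Hence so is the expected sum of $|c_i|$ over $x_0+B_{2\delta_n}$. Averaging over $Z_n$ gives
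$$E\sum_i|c_i|(1+|x_i|)^{-3d}\le o(1)+n(h/\delta_n)^{3d}\to0 . \tag{15}$$

Let $m=\lceil2s\rceil+3d$. Consider the symbols $(1-\phi_1)(h^2+|\omega|^2)^{-s}$ and $\omega^\beta\phi_1(h^2+|\omega|^2)^{-s}$, $|\beta|=m$. Their derivatives up to order $3d$ are bounded in $L^1$ uniformly in $h$, so their kernels are $O((1+|x|)^{-3d})$. By (5) and (15), both $V_k^n-P_1V_k^n$ and the derivatives of order $m$ of $P_1V_k^n$ tend to zero in probability, uniformly on any fixed cube $Q$. On $Q$, therefore, $V_k^n$ is within $o_p(1)$ of a polynomial of degree less than $m$.

By (15) and $p_k(x_0)=0$, with probability tending to one every $x_i\in Q$ has a negative label and $\alpha_i<1$, so that $V_k^n(x_i)\le0$. Thus, with probability tending to one, the subset of $Q$ where the polynomial exceeds $\epsilon$ contains no $x_i$. By (T2), its expected volume is at most $C|Q|^{1/2}+o(1)$. Asymptotic stationarity now gives
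$$\limsup_n\Pr\{V_k^n(0)>2\epsilon\}\le C|Q|^{-1/2}.$$
Let $Q$ grow. $\triangle$

We next study a limit from Lemma 4.1 for one class $k$, and drop the index. Thus $p$, $q=1-p$ and $r=p/q\in(0,1)$ are constants, and $\mu=\sum c_i\delta_{x_i}$. Points outside class $k$ are called negative, and at these points $\alpha_i=-c_i$. **From here to the end of the proof of Lemma 4.6, all constants are absolute and $\kappa$ is below a small absolute constant.** Put $L=\log(1/\kappa)$.

A *field* is a random function $z$, jointly stationary with the other objects, with $Ez(0)^2<\infty$. We write $Ez$ for $Ez(0)$, and $\sigma_z$ for the spectral measure. For quantities attached to the points, $E^\circ$ is the expected sum per unit volume. Similarly, $E^-$ is $q^{-1}$ times the expected sum over negative points per unit volume. Note that $q>1/2$.

Each convolution kernel used below is even, continuous and $O((1+|x|)^{-d-1})$, with an implied constant that need not be absolute. Indeed, its symbol either has integrable derivatives of all orders, or is compactly supported and smooth except at $0$, where it is a smooth function of $|\omega|^{2s}$. For a growing cube $Q$,
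$$\int_Q\int_{Q^c}(1+|x-x'|)^{-d-1}dx'dx=o(|Q|).$$
By the Cauchy–Schwarz inequality, we may therefore restrict a field or a marked point process to $Q$ before convolving, or extend a field periodically from $Q$. Expected sums and integrals over $Q$ change by $o(|Q|)$. These are the only errors in which $d$ enters, and they vanish when we divide by $|Q|$ and let $Q$ grow.

**Lemma 4.3** *Let $G$ be such a kernel, and let $\beta_i\in[-1,1]$ be stationary marks, with arbitrary dependence on the points. Then*
$$E\Big|\sum_j\beta_jG(x_j)\Big|+E^\circ\Big|\sum_{j\ne i}\beta_jG(x_i-x_j)\Big|\le C\big\{(E^\circ|\beta|)^{1/2}\|\hat G\|_\infty+\|G\|_{L^2}\big\}.$$

Proof: Keep only the points in $Q$. By duality, for $t>0$,
$$\int_Q\Big|\sum_j\beta_jG(x-x_j)\Big|dx\le t\sum_j|\beta_j|+\sup_{|\psi|\le1_Q}\sum_j\big(|G*\psi(x_j)|-t\big)_+ .$$
We have $\int(|G*\psi|-t)_+\le\|\hat G\|_\infty^2|Q|/(4t)$. By (T1), the expected supremum exceeds this bound by at most
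$$E\int_Q\Big|\sum_j\varepsilon_jG(x-x_j')\Big|dx\le\sqrt2\,\|G\|_{L^2}|Q|.$$
Optimizing in $t$ bounds the first term of the lemma.

For the second term, color the points red or blue by independent fair coins, and put $g_\beta=\sum_{\rm blue}\beta_jG(\cdot-x_j)$. By Jensen's inequality, $\sum_i|\sum_{j\ne i}\beta_jG(x_i-x_j)|$ is at most four times the average over colorings of $\sum_{\rm red}|g_\beta(x_i)|$. Condition on the blue locations and apply (T1) to the class of all $g_\beta$ with $|\beta_j|\le1$. This gives
$$E\Big[\sum_{\rm red}|g_\beta(x_i)|-\frac12\int_Q|g_\beta|\Big]\le E\sum_{j\ \rm blue}\Big|\sum_i\varepsilon_iG(x_i'-x_j)\Big|\le\|G\|_{L^2}|Q| .$$
The first part of the proof bounds $E\int_Q|g_\beta|$. $\triangle$

We now separate the high frequencies. Let $U=\kappa^{-2}$ and $\tau=\int\kappa u^{-1-\kappa}(1-\phi_U)\,du$. Then $(2U)^{-\kappa}\le\tau\le1$, so $1-\tau\le C\kappa L$. Put
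$$\Lambda=\tau^{-1}\kappa u^{-1-\kappa},\qquad\tilde\Lambda=\Lambda\phi_U,\qquad\hat G=\Lambda(1-\phi_U),\qquad W=P_UV/\tau .$$
Then $G(0)=1$, $\|\hat G\|_\infty\le C\kappa^3$ and $\|G\|_{L^2}\le C\kappa^2$. Lemma 4.1(ii) gives $V/\tau=W+G*\mu$. With $e_i=\sum_{j\ne i}c_jG(x_i-x_j)$, Lemma 4.3 gives
$$E|V/\tau-W|+E^\circ|e|\le C\kappa^2 . \tag{16}$$
At a negative point, $V(x_i)/\tau=W(x_i)-\alpha_i+e_i$. Lemma 4.1(iii) then says exactly that
$$\alpha_i=[W(x_i)+e_i]_0^1 . \tag{17}$$
Taking expectations in Lemma 4.1(ii) and using $\int A\psi=0$, we get $E^\circ c=0$, that is, $E^-\alpha=r$. Since $0\le\alpha_i\le1$,
$$E^-|\alpha-r|\le2\underline r,\qquad\text{where }\underline r=\min(r,1-r). \tag{18}$$

For fields define
$$\|z\|_H^2=\int\tilde\Lambda^{-1}d\sigma_z,\qquad\|\zeta\|_*^2=\int\tilde\Lambda\,d\sigma_\zeta ,$$
with $\tilde\Lambda=\infty$ at the origin and $1/0=\infty$. When both are finite, $|Ez\zeta|\le\|z\|_H\|\zeta\|_*$. Also
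$$\|\zeta-P_t\zeta\|_*^2\le C\kappa t^{-1-\kappa}E\zeta^2 . \tag{19}$$
Let $\mathcal H$ be the set of fields with $\|z\|_H<\infty$. It contains $W$ and the constants. Its members satisfy $z=P_{2U}z$, so they have continuous versions.

The seminorm $\|\cdot\|_H$ gives little control at very low frequencies, and (17) saturates for large $|W|$. The next lemma overcomes both problems by replacing the low frequencies of a noise with a uniformly small field.

Call a field $\zeta$ *regular* if it is a centered, translation covariant functional of a marked Poisson process and, almost surely,

- $\|D_y\zeta\|_{L^2(dx)}\le3$ for almost every marked point $y$;
- the operator from $L^2(dx)$ to $L^2(dy)$ with kernel $D_y\zeta(x)$ has norm at most $3$.

For $\theta>0$, let $F_\theta$ be the odd function with $F_\theta'(t)=[2|t|/\theta-1]_0^1$. It vanishes on $[-\theta/2,\theta/2]$. Moreover $|t-F_\theta(t)|\le\min(|t|,\theta)$ and $|F_\theta''|\le2/\theta$.

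**Lemma 4.4** *Let $\zeta$ be regular, $0<t\le1$ and $\theta\ge\sqrt t$. There is a field $g$ with*
$$|g|\le\theta,\qquad\|P_t\zeta-g\|_*^2\le C\kappa\,t^{1-\kappa}/\theta^2 .$$

Proof: Let $t_j=16^{-j}t$ and $\theta_j=2^{-j}\theta/4$. Starting from $\zeta_0=\zeta$, define
$$z_j=P_{t_j}\zeta_j,\qquad\zeta_{j+1}=F_{\theta_j}(z_j)-EF_{\theta_j}(z_j).$$
Both steps contract differences in $L^2(dx)$, so $\|D_yz_j\|_{L^2(dx)}\le\|D_y\zeta_j\|_{L^2(dx)}\le3$. Let $M_j$ be the essential supremum of the operator norm of $D_y\zeta_j(x)$. The kernel of $P_{t_j}$ has squared $L^2$ norm at most $2t_j$. Therefore
$$|D_yz_j(x)|^2\le18t_j,\qquad\int|D_yz_j(x)|^2dy\le2t_jM_j^2 . \tag{20}$$

By Taylor's formula, $D_y\zeta_{j+1}(x)$ differs from $F_{\theta_j}'(z_j(x))D_yz_j(x)$ by at most $|D_yz_j(x)|^2/\theta_j$. The linear term has operator norm at most $M_j$. The kernel $|D_yz_j(x)|^2$ has integrals at most $9$ in $x$ and at most $2t_jM_j^2$ in $y$. Schur's test gives
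$$M_{j+1}\le M_j\big(1+3\sqrt{2t_j}/\theta_j\big)\le M_j(1+C2^{-j}),$$
so $M_j\le C$ for all $j$.

Apply (T3) first to $z_j(0)$ and then to $z_j(0)^2$. With (20) this gives $Ez_j^2\le Ct_j$ and $Ez_j^4\le Ct_j^2$. Hence $E\zeta_{j+1}^2\le4Ez_j^4/\theta_j^2\le Ct_j^2/\theta_j^2$. By (19), for $\kappa\le1/4$,
$$\|\zeta_{j+1}-z_{j+1}\|_*^2\le C\kappa\,t_j^{1-\kappa}/\theta_j^2\le C2^{-j}\kappa\,t^{1-\kappa}/\theta^2 .$$

Put $g=\sum_{j\ge0}(z_j-\zeta_{j+1})$. Since $Ez_j=0$, the terms are bounded by $2\theta_j$, and so $|g|\le\theta$. Since $z_j\to0$ in mean square,
$$P_t\zeta-g=\sum_{j\ge0}(\zeta_{j+1}-z_{j+1})$$
in mean square. The result follows from the triangle inequality and the lower semicontinuity of $\|\cdot\|_*$. $\triangle$

We record one consequence. Let $\xi=\sum\xi_i\delta_{x_i}$ be a Poisson process of intensity at most $2$ with independent centered marks in $[-1,1]$. Then $P_1\xi$ is regular. Apply Lemma 4.4 with $t=\kappa^4$ and $\theta=\kappa^2$, and note that $\|(P_{2U}-P_t)\xi\|_*^2\le2\int_t^{2U}\Lambda\,du\le C\kappa L$. We obtain a field $g$ with
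$$|g|\le\kappa^2,\qquad\|P_{2U}\xi-g\|_*^2\le C\kappa L . \tag{21}$$

The next lemma compares a field at the sample points with the same field at a new point. The field may depend on the sample in any way.

**Lemma 4.5** *For $z\in\mathcal H$ and 1-Lipschitz $\Psi$,*
$$|E^-\Psi(z)-E\Psi(z)|\le C\big(\kappa^2E|z|+\sqrt{\kappa L}\,\|z\|_H\big).$$

Proof: For $\epsilon>0$ let $M$ be the kernel with $\hat M=(\tilde\Lambda^{-1}+\epsilon)^{-1/2}$. Then $z=M*y$ for a field $y$ with $Ey^2=\|z\|_H^2+\epsilon Ez^2$.

Apply (T1) to the negative points in $Q$ and the functions $M*\psi$, $\psi\in L^2(Q)$, with penalty $\kappa^2\int_Q|M*\psi|+t\int_Q\psi^2$. Let $\xi=\sum\varepsilon_i\delta_{x_i'}$, extended to all of $\mathbb R^d$, and take $g$ from (21). Since $|g|\le\kappa^2$, the supremum on the right of (T1) is at most
$$\sup_\psi\int_Q\Big\{\psi\cdot M*[1_Q(\xi-g)]-t\psi^2\Big\}=\frac1{4t}\int_Q\big|M*[1_Q(\xi-g)]\big|^2 .$$
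Because $\hat M^2\le\tilde\Lambda$, its expectation is at most $C\kappa L|Q|/t+o(|Q|)$.

On the left of (T1) choose $\psi=y1_Q$. Divide by $|Q|$ and let $Q$ grow, to get
$$q\,[E^-\Psi(z)-E\Psi(z)]\le\kappa^2E|z|+tEy^2+C\kappa L/t .$$
Let $\epsilon\to0$, optimize in $t$, and repeat with $-\Psi$. $\triangle$

From now on let $\xi_i=1$ at points of class $k$ and $\xi_i=-r$ at negative points. These marks are centered. Define
$$\bar w=S*\xi,\qquad\hat S=\tilde\Lambda/(1+q\tilde\Lambda).$$
Since $0\le\hat S\le\min(2,\tilde\Lambda)$, we have $\|S\|_{L^2}^2\le C\kappa$ and $\|S\|_\infty\le\int\hat S\,du\le C\kappa L$. For $m\ge2$, the $m$th cumulant of $\bar w(0)$ is bounded in modulus by
$$\int|S|^m\le C\kappa\,(C\kappa L)^{m-2}. \tag{22}$$
Under $E^-$, the law of $\bar w$ is only shifted by $-rS(0)$, by Mecke's formula. Hence
$$E\bar w^{2m}+E^-\bar w^{2m}\le C_m\kappa^m,\qquad\|\bar w\|_H^2\le\int\hat S\,du\le C\kappa L . \tag{23}$$

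**Lemma 4.6** *For every $r\in(0,1)$,*
$$E\big|[V]_0^1-r\big|\le C\sqrt\kappa. \tag{24}$$
*If $\underline r\ge\kappa^{1/4}$, then also*
$$E\min(|V-r-\bar w|,1)\le C\kappa^{5/8}L. \tag{25}$$

Proof: By (16) and $1-\tau\le C\kappa L$, it is enough to prove both bounds with $W$ in place of $V$. Put
$$w=W-r,\qquad T(t)=[r+t]_0^1-r,\qquad\Psi(t)=\big|[t]_0^1-r\big|.$$
By (16), (17) and (18),
$$E^-\Psi(W)\le2\underline r+C\kappa^2 . \tag{26}$$

*Case 1: $\underline r<\kappa$.* Write $W=W_0+G_0*\mu$, where $W_0=P_\kappa V/\tau$ and $\hat G_0=\Lambda(\phi_U-\phi_\kappa)$. We have $\|\hat G_0\|_\infty\le C$, $\|G_0\|_{L^2}\le C\sqrt\kappa$ and $G_0(0)\le C\kappa L$. Split $\mu=\xi+(\mu-\xi)$. Bound the first part by its second moment, and the second part by Lemma 4.3 and (18). This gives
$$E|W-W_0|+E^-|W-W_0|\le C\sqrt\kappa .$$

Extend $V$ periodically from a large cube $Q$. Then $W_0$ becomes a trigonometric polynomial with frequencies in $\{u\le2\kappa\}$. It lies in a fixed space that contains the constants and has dimension at most $3\kappa|Q|$. Now
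$$\Psi(t)=r+\int_0^1\mathrm{sign}(a-r)1_{\{t>a\}}\,da .$$
Apply (T2) conditionally on the number of negative points in $Q$, whose standard deviation is at most $|Q|^{1/2}$. Letting $Q$ grow, we get $|E^-\Psi(W_0)-E\Psi(W_0)|\le C\sqrt\kappa$. With (26) this proves (24) in this case.

*A preliminary bound for $\underline r\ge\kappa$.* For $z\in\mathcal H$, stationarity and Lemma 4.1(ii) give
$$E^\circ[cz]=E[z\,P_{2U}\mu]=\langle z,W\rangle_H.$$
Using (17) for the first identity below, and the definition of $\hat S$ for the second, we obtain
$$\langle z,w\rangle_H=E^\circ[\xi z]-qE^-[T(w+e)z],\qquad\langle z,\bar w\rangle_H=E^\circ[\xi z]-qE[\bar wz]. \tag{27}$$

Take $z=w$ in the first identity. Since $\underline r\ge\kappa$, we have $T(w+e)w\ge\kappa|w|-\kappa^2-2|e|$. By (21),
$$E^\circ[\xi w]=E[w\,P_{2U}\xi]\le\kappa^2E|w|+C\sqrt{\kappa L}\,\|w\|_H.$$
Use Lemma 4.5 to replace $E^-|w|$ by $E|w|$. All terms are finite, so absorbing the small ones gives
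$$\|w\|_H^2+\kappa E|w|\le C\kappa L . \tag{28}$$
By (23) and (28), the bound of Lemma 4.5 is at most $C\kappa L$ for both $w$ and $\bar w$.

*Case 2: $\kappa\le\underline r<\sqrt\kappa$.* The last remark and (26) give $E\Psi(W)\le2\underline r+C\kappa L$, which proves (24).

*Case 3: $\underline r\ge\sqrt\kappa$.* Let $0<\theta\le\underline r$, and let $\Theta$ be the convex function with $\Theta(0)=0$ and $\Theta'(t)=t-F_\theta(t)$. It is $\theta$-Lipschitz, and
$$\theta|t|/2-\theta^2/8\le\Theta(t)\le t^2/2.$$
The difference $T(a)-\Theta'(a)$ vanishes for $|a|\le\theta/2$, has the sign of $a$ elsewhere, and has modulus at most $|a|$. With convexity, this gives for all real $a$ and $b$
$$T(a)(a-b)\ge\Theta(a)-\Theta(b)-b^21_{\{|b|>\theta/2\}}\ge\Theta(a)-\Theta(b)-4b^4/\theta^2 .$$
Subtract the identities (27) with $z=w-\bar w$, and use this inequality with $a=w+e$ and $b=\bar w$. By (16), (23) and Lemma 4.5 applied to $\Theta/\theta$,
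$$\|z\|_H^2+E[\Theta(w)-\Theta(\bar w)]\le E[\bar wz]+C\big(\theta\kappa L+\kappa^2/\theta^2\big). \tag{29}$$

Take $\theta=\sqrt\kappa$. The field $\bar w$ is regular, because $D_y\bar w(x)=\xi_yS(x-y)$. Apply Lemma 4.4 with $t=\kappa/16$ and threshold $\theta/4$. Together with (19), this gives a field $g$ with $|g|\le\theta/4$ and $\|\bar w-g\|_*^2\le C\kappa$. Hence
$$E[\bar wz]\le\theta E|w|/4+C\kappa+C\sqrt\kappa\,\|z\|_H .$$
Now (29) yields $\theta E|w|/4\le C\kappa$. This proves (24) in the last case.

*Proof of (25).* Take $\theta=\kappa^{1/4}$ in (29), and let $\zeta=F_\theta(\bar w)-EF_\theta(\bar w)$. Taylor's formula and Schur's test, as in Lemma 4.4, bound the operator norm of $D_y\zeta(x)$ by $2+\|S\|_{L^2}^2/\theta\le3$. So $\zeta$ is regular. By (23),
$$EF_\theta(\bar w)^2\le(2/\theta)^{36}E\bar w^{38}\le C\kappa^{10}.$$
Lemma 4.4 with $t=\kappa^6$ and threshold $\kappa^2$, together with (19), gives $g$ with $|g|\le\kappa^2$ and $\|\zeta-g\|_*^2\le C\kappa^3$. By (23) and (28),
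$$E[F_\theta(\bar w)z]\le C\kappa^2E|z|+C\kappa^{3/2}\|z\|_H\le C\kappa^2L .$$
Since $\bar w=\Theta'(\bar w)+F_\theta(\bar w)$, (29) becomes
$$E[\Theta(w)-\Theta(\bar w)-\Theta'(\bar w)z]\le C\kappa^{5/4}L .$$

The quantity in brackets is nonnegative. As $\Theta''=1$ on $[-\theta/2,\theta/2]$, it is at least $t|z|-t^2/2$ whenever $|\bar w|\le\theta/4$ and $0<t\le\theta/4$. Take $t=\kappa^{5/8}$. Since $\Pr\{|\bar w|>\theta/4\}\le C\kappa$ by (23), we obtain (25). $\triangle$

**Proof of Theorem 2:** Part (a) is trivial unless $\kappa$ is small. Let $x_0$ be good, with $p_k(x_0)<1/2$. By continuity, $\hat r_k(Z_n)=(1+o(1))V_k^n(0)$ and $r_k(Z_n)\to r_k(x_0)$. If $p_k(x_0)>0$, apply (24) to every subsequential limit in Lemma 4.1. If $p_k(x_0)=0$, apply Lemma 4.2. In both cases
$$\limsup_nE\big|[\hat r_k(Z_n)]_0^1-r_k(Z_n)\big|\le C\sqrt\kappa$$
with $C$ absolute. Part (a) follows from (14) and Fatou's lemma.

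For (b), consider any joint limit $(V_1,\dots,V_N)$ at a good point of $B$. By (25), $\kappa^{-1/2}(V_k-r_k-\bar w_k)\to0$ in probability as $\kappa\to0$.

At a point with label $Y$, the mark for class $k$ is $(1_{\{Y=k\}}-p_k)/q_k$. So the covariance of $\bar w_k(0)$ and $\bar w_l(0)$ is
$$\frac{p_k1_{\{k=l\}}-p_kp_l}{q_kq_l}\int_0^\infty\hat S_k\hat S_l\,du .$$
Substitute $u=\kappa t$. As $\kappa\to0$ we have $\hat S_k\to1/(t+q_k)$, with the bound $\hat S_k\le C/(1+t)$. Hence the covariance matrix divided by $\kappa$ tends to (2).

By (22) and Hölder's inequality, the joint cumulants of order three or more of the variables $\kappa^{-1/2}\bar w_k(0)$ tend to zero. All these convergences are uniform in $d$, in the limit chosen, and in $p_k\in[D,1/2-D]$. Part (b) follows from (14) and Fatou's lemma. $\triangle$

**Proof of Theorem 3:** (a) Suppose a good point $x_0$ has a majority class. By Theorem 1 and Lemma 4.2, every other class has $\hat f_k(Z_n)\le-1+o_p(1)$. The same arguments with the labels reversed show that the score of the majority class is at least $1-o_p(1)$. By (14), such points contribute nothing to the limiting excess error.

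For $x\in\mathcal M$, let $k$ be a most probable class and let $l=\hat\eta(x)$. Then $[\hat r_l]_0^1\ge[\hat r_k]_0^1$, so
$$p_k-p_l\le r_k-r_l\le\sum_{j=1}^N\big|[\hat r_j]_0^1-r_j\big| .$$
Integrate over $\mathcal M$ and apply Theorem 2(a).

(b) Let $x_0\in\mathcal M$ be good, with class 1 the unique most probable class, and number the classes so that $p_2(x_0)>0$. By (14) and Fatou's lemma it suffices to show that
$$\liminf_n\Pr\{V_2^n(0)>V_1^n(0)\}>0. \tag{30}$$
We shall find a fixed closed ball $B'$ such that
$$\liminf_n\Pr\Big\{\sup_{B'}(V_2^n-V_1^n)\ge1\Big\}>0 . \tag{31}$$
This event is closed, so it then has positive probability in every limit from Lemma 4.1. Stationarity and continuity give $\Pr\{V_2(0)>V_1(0)\}>0$ in every such limit, and (30) follows.

To prove (31), move the origin to $Z_n$ and use the notation of the proof of Theorem 1. Fix an integer $m\ge1$ and a large $M$. The constants $C$ and $c_2$ below depend on neither. Let $I$ be the last index with $nh_I^d\ge M$.

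Form a *modified sample* by giving label 2 to every point of $B_{2h_I}$ whose label is not 1. This leaves the machine for class 1 unchanged. Let $v$ be its function in (5). Let $v'$ be the corresponding function for class 2 on the modified sample, and mark the associated quantities with a prime.

By (9) and Chebyshev's inequality, for large $M$ and then large $n$, the following hold together with probability at least $1/2$:

- $B_{2h_I}$ contains at most $Cnh_I^d$ points.
- On the original sample, $\sum_{j=1}^I\Gamma_j^2\le M^{-1/2}$ for both class 1 and class 2.
- $(nh_I^d)^{-1}\sum_i(1-2\cdot1_{\{Y_i=1\}})\chi(X_i/h_I)\ge c_2>0$. Here we use $p_1(x_0)<1/2$.

Work on this event. By (12), $\sup|\chi v_j|\le CM^{-1/4}$ for $j\le I$. Put $\tau_n=2n\lambda a_n(x_0)$, which is of order $n^{-\kappa}$. Suppose, for a contradiction, that
$$v'\le v+\tau_n\quad\text{on }B_{2h_{I-m}} . \tag{32}$$

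Changing a binary label from $-1$ to $1$ raises $\ell$ by at most $2t_+$. So for $j\le I$, (10) holds for $v_j'$, with $\Gamma_j$ computed from the original sample, after adding the term
$$C8^{-d(I-j)}\sup(\chi^2v_j')_+ .$$
For $j<I-m$, this term is at most $C8^{-d(I-j)}\|\chi v_j'\|_{H^s}$, which merely enlarges $\Gamma_j$. For $I-m\le j\le I$, it is at most $CM^{-1/4}$ by (32), which adds $CM^{-1/4}$ to the right side of (11). The induction leading to (12) therefore gives
$$\sum_{j\le I}\Phi_j'\le C\big(\sqrt\lambda+8^{-2dm}+mM^{-1/4}\big),$$
provided the right side is small. Test the equation for $v_I'$ against $\chi$, and use (3), (7) and (8). Choosing first $m$, then $M$, and then $n$ large, we get
$$\langle\mu_I',\chi\rangle\le C\Big(\sqrt\lambda+\sum_{j\le I}\Phi_j'\Big)<c_2 .$$

On the other hand, (32) and the bound on $\chi v_{I-1}$ give $v'\le O(n^{-\kappa})<4n\lambda$ on $B_{2h_I}$ for large $n$. Every point there with modified label 2 thus has $c_i'=1$, and every point with label 1 has $c_i'\ge-1$. The third property above gives $\langle\mu_I',\chi\rangle\ge c_2$. This contradiction shows that (32) fails.

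It remains to return to the original sample. Condition on $Z_n$, on all locations, on which points have label 1, and on all labels outside $B_{2h_I}$. These determine the modified sample. We have shown that, with probability at least $1/2$, (32) fails and the ball contains at most $CM$ points. The conditional probability that the original sample equals the modified one is then at least $[p_2(x_0)/2]^{CM}$. Since $h_{I-m}/h$ is bounded in $n$, (31) follows.

(c) Take $p_1=1/N+\sqrt\kappa$, $p_2=1/N-\sqrt\kappa$, and $p_k=1/N$ for $k\ge3$. As $\kappa\to0$, the ratio $(r_1-r_2)/\sqrt\kappa$ stays bounded, while
$$\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}\to\frac{2}{N(1-1/N)^3}>0 .$$
Apply Theorem 2(b) to a Lipschitz minorant of the indicator of $\{z:z_2-z_1>(r_1-r_2)/\sqrt\kappa\}$. For small $\kappa$ this gives
$$\liminf_n\Pr\{\hat r_2(X)>\hat r_1(X)\}\ge c_N>0.$$
On this event $\hat\eta(X)\ne1$, and each such decision costs at least $\sqrt\kappa$. $\triangle$

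## References

[1] Avellaneda, M. and Lin, F.-H. (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* **40** 803-847.

[2] Bartlett, P. L. and Tewari, A. (2007). Sparseness vs estimating conditional probabilities: some asymptotic results. *J. Mach. Learn. Res.* **8** 775-790.

[3] Barzilai, D. and Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.

[4] Cabannes, V. and Vigogna, S. (2023). A case of exponential convergence rates for SVM. *AISTATS*. arXiv:2205.10055.

[5] Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13** 21-27.

[6] Doğan, Ü., Glasmachers, T. and Igel, C. (2016). A unified view on multi-class support vector classification. *J. Mach. Learn. Res.* **17** 1-32.

[7] El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.* **38** 1-50.

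[8] Glasmachers, T. (2010). Universal consistency of multi-class support vector classification. *Advances in Neural Information Processing Systems* **23** 739-747. Erratum, 2011.

[9] Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

[10] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

[11] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[12] Lee, Y., Lin, Y. and Wahba, G. (2004). Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *J. Amer. Statist. Assoc.* **99** 67-81.

[13] Liang, T. and Rakhlin, A. (2020). Just interpolate: kernel "ridgeless" regression can generalize. *Ann. Statist.* **48** 1329-1347.

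[14] Lin, Y. (2000). On the support vector machine. Technical Report 1029, Department of Statistics, University of Wisconsin, Madison.

[15] Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M. and Nakkiran, P. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.

[16] Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4** 839-860.

[17] Rifkin, R. and Klautau, A. (2004). In defense of one-vs-all classification. *J. Mach. Learn. Res.* **5** 101-141.

[18] Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

[19] Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer, New York.

[20] Tewari, A. and Bartlett, P. L. (2007). On the consistency of multiclass classification methods. *J. Mach. Learn. Res.* **8** 1007-1025.

[21] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

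[22] Zhang, T. (2004). Statistical analysis of some multi-category large margin classification methods. *J. Mach. Learn. Res.* **5** 1225-1251.
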